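\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathbb F}
\newcommand{\Nb}{\mathcal N}
\newcommand{\gr}{\operatorname{gr}}
\newcommand{\cl}{\operatorname{cl}}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Near-Maximal Quantum Advantage for\\ Certifiably Robust Encodings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A robust encoding protects every classifier that is built on top of it. Randomized smoothing is the standard classical example, and quantum noise channels can reproduce its guarantees. These guarantees deteriorate polynomially with the input dimension $d$. We show that quantum encodings can avoid this loss where no classical mechanism can. We construct a Hamiltonian encoding of $[0,1]^d$ on $\mathrm{polylog}(d)$ qubits that certifies a family of binary tasks at $\ell_\infty$ radius $1/\mathrm{polylog}(d)$. On the same family, every classical randomized encoding certifies radius at most $d^{-1/2+\varepsilon}$ from polynomially many samples, even with nonlinear preprocessing, input-dependent noise and unlimited computation. For each $\ell_p$ threat model, we determine the optimal exponent of the quantum advantage to be $\max\{1/2,1/p\}$. The results are unconditional.
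\end{abstract}

\section{Introduction}

A central question in adversarial Quantum Machine Learning (QML) is whether quantum models offer protection that classical models cannot~\cite{west}. For classical inputs, the natural place to look is the data encoding. Later operations cannot increase the trace distance, so an encoding that maps nearby inputs to nearby states protects whichever circuit is trained afterwards.

Saxena et al.~\cite{saxena} developed this approach for Hamiltonian encodings. They proved that suitable noise channels implement randomized smoothing (RS)~\cite{cohen} and thereby inherit its certificate. They also observed a large gap between that certificate and the robustness measured under attack. An equivalence with RS carries over its limitations as well. In particular, the certified $\ell_\infty$ radius of RS decays like $d^{-1/2}$~\cite{blum,kumar,yang}. This raises a basic question: \emph{can every certifiably robust quantum encoding be replaced by classical noise?}

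We show that the answer is no, and that the loss can be nearly as large as the geometry of the threat model permits. Our classical competitor may map its input to a random output in any way. Like the quantum encoding, it is fixed before the task, and its certificate must hold for every downstream classifier with the observed confidence.

\noindent We make the following contributions:
\begin{itemize}
\item We construct a parallel encoding whose certified $\ell_p$ radius exceeds that of every classical encoding by a factor $d^{\max\{1/2,1/p\}-\varepsilon}$, simultaneously for all $p\in[1,\infty]$.
\item We show that this exponent is optimal for every $p$.
\item As the main technical step, we construct states that depend only weakly on each feature, but solve tasks for which a classical message needs $d^{1-\varepsilon}$ bits of information.
\end{itemize}

\section{Background}

\noindent\textbf{Notations and Definitions:}
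\begin{itemize}
\item Data lie in $[0,1]^d$. Norms on data are \emph{normalized}: $\|x\|_p=(\frac1d\sum_i|x_i|^p)^{1/p}$, and $\|x\|_\infty$ is the usual maximum norm. The cube has diameter $1$. We write $\bar p=\min\{p,2\}$.
\item Logarithms are natural. $H$ and $I$ denote entropy and mutual information, and $\Phi$ is the standard Gaussian distribution function.
\item Densities and $L_1,L_2$ norms of functions on a finite set refer to the uniform probability measure. The distance between two laws is their total variation distance.
\end{itemize}

\noindent\textbf{Encoding Schemes:}
A \emph{quantum encoding} assigns a state $\rho(x)$ to each input. A \emph{test} is an operator $0\preceq\Pi\preceq\mathbb I$, with output $y_\Pi(x)=\operatorname{Tr}(\Pi\rho(x))$. This covers any trained circuit followed by a binary measurement. An encoding is \emph{parallel} if it applies $\exp(-\mathrm i\sum_jx_jH_j)$, with diagonal Hamiltonians $H_j$, to a fixed state~\cite{schuld,saxena}.

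A \emph{classical encoding} assigns to each input a probability measure $\mu_x$ on an arbitrary measurable space. A test is a measurable function $\Pi$ with values in $[0,1]$, and $y_\Pi(x)=\int\Pi\,d\mu_x$. Examples are additive noise, random ablation, input-dependent noise and noise in a latent space.

\medskip
\noindent\textbf{Certified Robustness:}
A \emph{task} is a pair $(A_0,A_1)$ of disjoint subsets of the cube. We use the optimal black-box certificate~\cite{cohen,weber}, which knows the encoding and a lower bound on the probability of the predicted class.

\begin{definition}[Certified Task]\label{def:cert}
Let $0<\delta\le1/4$. An encoding \emph{$(r,\delta)$-certifies} $(A_0,A_1)$ if there are tests $\Pi_0+\Pi_1=\mathbb I$ such that, for each $b\in\{0,1\}$ and $x\in A_b$:
\begin{enumerate}[label=(\roman*)]
\item $\underline y:=\min\{y_{\Pi_b}(x),1-\delta\}\ge2/3$;
\item every test $\Pi$ with $y_\Pi(x)\ge\underline y$ has $y_\Pi(x')>1/2$ for all $x'\in[0,1]^d$ with $\|x'-x\|_p\le r$.
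\end{enumerate}
\end{definition}

The parameter $\delta$ accounts for finite sampling. At a fixed confidence level, the Clopper--Pearson lower bound from $m$ runs is at most $1-\Omega(1/m)$.

\section{Related Works}

Weber et al.~\cite{weber} obtain optimal certificates for perturbations of quantum states. Guarantees for classical inputs follow from noise channels~\cite{saxena} or from Lipschitz bounds on the encoding~\cite{dowling,gili}. Quantum algorithms can also reduce the sampling cost of RS~\cite{franco,wollschlaeger}. These works do not separate quantum encodings from all classical ones in the radius they certify, and we know of no earlier separation of this kind.

The dimension barriers in~\cite{blum,kumar,yang,sukenik} restrict the form of the noise or measure its cost by its magnitude. We require only that the given tasks remain solvable.

Our construction builds on hidden matching~\cite{bjk,gkkrw}, which has classical one-way communication complexity $\Theta(\sqrt d)$. In our reduction, hardness of that order yields only half of the optimal exponent. Anselm et al.~\cite{anselm} recently proved a one-way lower bound $\Omega_t(m^t)$ for a problem about derivatives of degree-$t$ polynomials in $m$ variables. This is linear in the sender's input length. However, distinct polynomials of fixed degree disagree on a constant fraction of points, so their phase states lack the stability needed here. We need nearly linear hardness for a state that barely moves when \emph{all} features are perturbed.

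We use the expanders of~\cite{guv,cheraghchi} and hypercontractivity~\cite{odonnell}. We also adapt four known ideas: closures in expanders~\cite{ar}, bounded independence with noise~\cite{hlv}, splitting a source into fixed and dense parts~\cite{glmwz}, and product arguments for corruption bounds~\cite{bpsw}.

\section{Methods}

\subsection{The Optimal Exponent of Quantum Advantage}

Our \textbf{main} result is the following. All proofs are in the appendix.

\begin{theorem}[Quantum Advantage in Certified Radius]\label{th:main}
For every $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. For infinitely many $d$, there are a parallel encoding of $[0,1]^d$ on at most $(\log d)^C$ qubits and a family of tasks such that, for all $p\in[1,\infty]$ and $\delta\in(0,1/4]$:
\begin{enumerate}[label=(\alph*)]
\item The encoding $((\log d)^{-C},\delta)$-certifies every task in the family.
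\item If a classical encoding $(r,\delta)$-certifies every task in the family, then
\begin{equation}\label{eq:main}
r<\left(\frac{\log(1/\delta)}{d^{1-\varepsilon}}\right)^{1/\bar p}.
\end{equation}
\end{enumerate}
\end{theorem}

Thus a classical scheme needs $\exp(d^{1-\varepsilon-o(1)})$ runs to certify the radius that the quantum scheme certifies from a constant confidence. No larger exponent is possible.

\begin{theorem}[Limit of the Advantage]\label{th:limit}
Let $d\ge8$ and $r>0$. If any encoding $(r,\delta)$-certifies a task, then Gaussian smoothing with standard deviation $r/(4\sqrt{\log d})$ will $(r',\delta)$-certify it, where
\[
r'=\frac{r}{8\,d^{1/\bar p}\sqrt{\log d}}.
\]
\end{theorem}

\subsection{Tree Encoding Schemes}

Fix an integer $\kappa\ge\max\{4,3/\varepsilon\}$ and put
\[
D=8\kappa+1,\qquad k=10\kappa .
\]
Asymptotic notation refers to $N\to\infty$ below, with $\kappa$ fixed.

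\begin{lemma}[Linear Expanders]\label{lem:exp}
For infinitely many $N$ there are $\F_2$-vector spaces $G,V$ with $|G|=N$ and $|V|=n:=N^{1/\kappa}$, and $q=(\log N)^{O(1)}$ linear surjections $L_i:G\times V\to G$, with the following property. The neighborhood $\Nb(U)=\{(i,L_is):i\in[q],\,s\in U\}$ of $U\subseteq G\times V$ satisfies
\begin{equation}\label{eq:exp}
|\Nb(U)|\ge\Bigl(1-\frac1{4D}\Bigr)q|U|
\end{equation}
whenever $|U|\le T$, where $T:=N^{\kappa/(\kappa+1)}$ is an integer.
\end{lemma}

\noindent\textbf{The tree:}
The root node has height $D$. Each node $\tau$ owns $k$ \emph{tables}, written $t\in\tau$, which have the same height as $\tau$. A table $t$ of height $\ell\ge2$ has $q$ child nodes $(t,1),\dots,(t,q)$ of height $\ell-1$. Tables of height $1$ have no children. The number of tables is $K\le(kq)^D=(\log N)^{O(1)}$.

Every table has a \emph{site} for each $s\in G\times V$. A \emph{word} assigns a value to every site of every table. The \emph{row} $(t,g)$ consists of the sites $\{g\}\times V$ of table $t$. The \emph{block} $(\tau,g)$ is the union of the $k$ rows $(t,g)$ with $t\in\tau$.

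An input is a pair $x=(x^0,x^1)$ of words with values in $[0,1]$, so $d=2KNn$. A \emph{half-block} $(\sigma,\tau,g)$ consists of the $kn$ coordinates of $x^\sigma$ in block $(\tau,g)$.

Let $\Gamma=G\times V^K$. For $u=(g,(v_t)_t)\in\Gamma$, define recursively
\begin{gather*}
Q_{\rm root}u=g,\qquad P_tu=(Q_\tau u,v_t)\quad(t\in\tau),\\
Q_{(t,i)}u=L_iP_tu .
\end{gather*}
The value $Q_\tau u$ depends only on $g$ and on the $v_t$ of tables above $\tau$. By induction, each $P_t:\Gamma\to G\times V$ is a linear surjection. Hence a uniform $u$ selects one uniformly distributed site in each table. For a word $z$, write $z[u]=\sum_tz_t(P_tu)$.

\begin{definition}[Tree Encoding and Tree Tasks]
The tree encoding is the pure state
\[
\ket{\psi(x)}=\frac1{\sqrt{2|\Gamma|}}\sum_{\sigma\in\{0,1\}}\sum_{u\in\Gamma}e^{2\pi\mathrm i\,x^\sigma[u]}\ket{\sigma,u}.
\]
For $a\in\Gamma$ and a real word $\omega$, define the Hermitian unitary
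\[
O_{a,\omega}=\sum_u e^{2\pi\mathrm i\,\omega[u]}\ket{0,u}\bra{1,u+a}+\text{h.c.}
\]
Its expectation in $\ket{\psi(x)}$ is
\begin{equation}\label{eq:score}
o_{a,\omega}(x)=\E_u\cos\bigl(2\pi(\omega[u]-x^0[u]+x^1[u+a])\bigr).
\end{equation}
The task $(a,\omega)$ has classes $A_b=\{x:(-1)^bo_{a,\omega}(x)\ge1/2\}$.
\end{definition}

\begin{theorem}[Tree Encoding: Robustness]\label{th:quantum}
The tree encoding is a parallel encoding on $(\log d)^{O(1)}$ qubits. Every test satisfies
\[
|y_\Pi(x)-y_\Pi(x')|\le2\pi K\|x-x'\|_2 .
\]
The encoding $((26K)^{-2},\delta)$-certifies every tree task, for all $p$ and $\delta$.
\end{theorem}

\subsection{Classical Encodings Need Nearly Linear Information}

Put
\begin{equation}\label{eq:par}
\eta=\frac1{1000K},\qquad\Delta=n^{1/4},\qquad c=d^{1-2/\kappa}.
\end{equation}
Since $T=d^{\kappa^2/(\kappa+1)^2-o(1)}$, we have $c\le Td^{-\Omega(1)}$.

\medskip
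\noindent\textbf{The hard distribution:}
We share a uniform label bit $b$ along the tree, using arithmetic over $\F_2$. Choose a \emph{mask} $h_t(g)$ for every row and write $h_\tau(g)=\sum_{t\in\tau}h_t(g)$. The masks are uniform subject to $h_{\rm root}(g)=b$ for all $g$. They define the \emph{codeword}
\[
z_t(g,v)=h_t(g)+\sum_{i=1}^qh_{(t,i)}(L_i(g,v)),
\]
where the sum is absent at height $1$. In $z[u]$, each term $h_\tau(Q_\tau u)$ with $\tau\ne{\rm root}$ occurs twice. Therefore
\begin{equation}\label{eq:share}
z[u]=b\quad\text{for all }u\in\Gamma.
\end{equation}
Independently draw uniform binary words $X=(X^0,X^1)$, a uniform $a\in\Gamma$, and a word $e$ of independent Bernoulli$(\eta)$ bits. Set
\begin{equation}\label{eq:w}
w^\circ_t(s)=X^0_t(s)+X^1_t(s+P_ta)+z_t(s)+e_t(s).
\end{equation}
Obtain $w$ by replacing each block of $w^\circ$ by fresh uniform bits, independently with probability $\eta$.

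\begin{theorem}[Tree Tasks: Information Bound]\label{th:info}
Let $M$ be a classical random message generated from $X$ alone, with $I(X;M)\le c$. Then the laws of $(M,a,w)$ given $b=0$ and given $b=1$ are at distance $o(1)$, uniformly over such messages.
\end{theorem}

The idea is as follows. Learning a mask requires information about the same site from both $X^0$ and $X^1$. The shift that aligns them is unknown to the sender, so the message must cover many sites of the block on at least one side. Each of these sites is protected by masks one level below. Expansion prevents different sites from sharing too many of those masks. The cost therefore multiplies from level to level until it approaches $T$, although all tables have the same size.

To deduce Theorem~\ref{th:main}(b), we show that outputs carrying much more than $r^{-\bar p}\log(1/\delta)$ nats about the input cannot support a classical certificate of radius $r$, up to a logarithmic factor. By Theorem~\ref{th:info}, the remaining outputs do not reveal the label.

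\subsection{Additional Remarks}

\paragraph{The certification gap}
Apply the Gaussian smoothing channel of~\cite{saxena} to the tree encoding, with variance $1/(1000K)$ per feature. This multiplies \eqref{eq:score} by $e^{-4\pi^2/1000}\in(0.96,0.97)$ and preserves the Lipschitz bound. The noisy encoding thus still certifies radius $(30K)^{-2}$. Its RS certificate is only $O(d^{-1/\bar p})$. For this circuit, passing to the equivalent classical smoothing loses a factor $d^{1/\bar p-o(1)}$.

\paragraph{Computational cost}
The encoding consists of Hadamard gates and one controlled phase rotation per feature. Each control is a linear condition on polylogarithmically many qubits. Both the encoding and the measurement of $O_{a,\omega}$ use $d\,\mathrm{polylog}(d)$ gates.

\paragraph{Scope}
The separation concerns one encoding that serves a family of tasks with black-box certificates. It is not a computational speedup. A classical algorithm that knows $(a,\omega)$ can estimate \eqref{eq:score} and use its Lipschitz constant as a white-box certificate. The tasks are designed for the proof, and the polylogarithmic factors are too large to suggest an advantage at practical dimensions.

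\section{Conclusion}

Certifiably robust quantum encodings are strictly more powerful than classical randomization. Their advantage in the $\ell_p$ radius has optimal exponent $\max\{1/2,1/p\}$, and a single parallel encoding layer approaches it. It remains open whether the same separation holds with constant quantum radius and $O(\log d)$ qubits, and whether a substantial separation occurs on natural data.

\appendix

We first collect the standard facts we use. For a finite-valued random variable $A$, let
\[
\iota(A;B|C)=\log\frac{\PP(A|B,C)}{\PP(A|C)},
\]
evaluated at the realized values. Its mean is $I(A;B|C)$. Since $\E e^{-\iota}\le1$ and $\iota-1+e^{-\iota}\ge0$, Markov's inequality gives, for $\lambda>1$,
\begin{equation}\label{eq:tail}
\PP(\iota>\lambda)\le\frac{I(A;B|C)}{\lambda-1},\qquad\PP(\iota<-\lambda)\le e^{-\lambda}.
\end{equation}

The noise operator on the Boolean cube or on Gaussian space satisfies $\|\mathrm T_\varrho f\|_2\le\|f\|_{1+\varrho^2}$~\cite[Ch.~9--11]{odonnell}. We need two consequences. If $f\le e^L$ is a density on the cube and $L\ge1$, then the choice $\varrho^2=1/L$ gives
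\begin{equation}\label{eq:level}
\sum_{|S|=2}\hat f(S)^2\le e^2L^2 .
\end{equation}
If $Z,Z'$ are $(1-\gamma)$-correlated uniform strings or standard Gaussian vectors, with $0\le\gamma\le1$, then every event $A$ satisfies
\begin{equation}\label{eq:sse}
\PP(Z\in A,\,Z'\in A)\le\PP(A)^{2/(2-\gamma)}\le\PP(A)^{1+\gamma/2}.
\end{equation}

\begin{proof}[\textbf{Lemma \ref{lem:exp}: Proof}]
Let $E$ be irreducible of degree $m'$ over $\F_q$. For polynomials $f$ of degree less than $m'$ and $i\in\F_q$, set
\[
L_if=\bigl((f^{h^j}\bmod E)(i)\bigr)_{0\le j<m}.
\]
By \cite[Theorem~3.3]{guv}, $|\Nb(U)|\ge(q-(m'-1)(h-1)m)|U|$ whenever $|U|\le h^m$. The maps are $\F_2$-linear if $q$ and $h$ are powers of two~\cite{cheraghchi}.

For an integer $\mu\to\infty$, take $m=\kappa\mu$ and $m'=(\kappa+1)\mu$. Let $\beta$ be the least power of two with $\beta\ge4Dmm'$, and take $h=\beta^\kappa$ and $q=\beta^{\kappa+1}$. Then $N=q^m$, $n=q^\mu$ and $T=h^m$ are as stated, and \eqref{eq:exp} holds. If some $L_i$ is not surjective, replace it by a surjection whose kernel is contained in $\ker L_i$. This cannot decrease $|L_iU|$.
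\end{proof}

\begin{proof}[\textbf{Theorem \ref{th:limit}: Proof}]
Definition~\ref{def:cert} forces points of opposite classes to be more than $r$ apart. Add Gaussian noise with standard deviation $\varsigma=r/(4\sqrt{\log d})$ and output the nearer class. With probability at least $1-2/d\ge3/4$, every noise coordinate has magnitude less than $r/2$, and the output is correct. Hence $\underline y\ge3/4$.

If $\|x-x'\|_p\le r'$, the unnormalized Euclidean distance is at most $d^{1/\bar p}r'=\varsigma/2$. The two Gaussian laws are then at distance at most $2\Phi(1/4)-1<1/4$, which gives (ii).
\end{proof}

\begin{proof}[\textbf{Theorem \ref{th:quantum}: Proof}]
The phases are linear in $x$, and there are $1+\log_2N+K\log_2n$ qubits. Let $\xi=x-x'$. By Cauchy--Schwarz and uniformity of each $P_tu$,
\begin{align*}
\|\psi(x)-\psi(x')\|^2&\le4\pi^2\,\E_{\sigma,u}\,\xi^\sigma[u]^2\\
&\le4\pi^2K\sum_t\E_{\sigma,s}\,\xi^\sigma_t(s)^2=4\pi^2K^2\|\xi\|_2^2 .
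\end{align*}
The output of a test changes by at most $\|\psi(x)-\psi(x')\|$.

The tests $\Pi_b=(\mathbb I+(-1)^bO_{a,\omega})/2$ give $\underline y\ge3/4$ on $A_b$. Also $\|\xi\|_2^2\le\|\xi\|_1\le\|\xi\|_p$. Within radius $(26K)^{-2}$, every test therefore changes by at most $2\pi/26<1/4$.
\end{proof}

Theorem~\ref{th:info} needs two lemmas. The first isolates a small set of half-blocks. Every other half-block retains nearly full entropy, even when all the remaining ones are known.

\begin{lemma}[Isolating Heavy Half-Blocks]\label{lem:heavy}
Let $I(X;M)\le c$. One can generate from $(X,M)$ a variable $M^*$ that includes $M$ and two sets $R,F$ of half-blocks, with the following properties. The set $R$ is independent of $(X,M)$ and contains each half-block independently with a probability $\alpha\ge1-\eta/2$. If $Y$ equals $X$ on $R$ and consists of fresh uniform bits elsewhere, then:
\begin{enumerate}[label=(\alph*)]
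\item $I(Y;M^*)\le2c$ and $\E|F|\le c$.
\item The expected number of half-blocks $B\notin F$ that violate
\begin{equation}\label{eq:light}
\PP(Y_B\mid M^*,Y_{-B})\le e^\Delta2^{-kn}
\end{equation}
is $o(1)$. Here $Y_{-B}$ denotes all bits outside $B$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $J=5\kappa$ and $\lambda=\Delta/J$. Start with $R_0$ the set of all half-blocks, $W_0$ constant, and $F_0=M$. For $r=1,\dots,J$, form $R_r$ by keeping each element of $R_{r-1}$ independently with probability $\alpha_r$. The constant $\alpha_r\in[1-\eta/(2J),1]$ is chosen below. Put $W_r=(W_{r-1},F_{r-1},R_r)$. For $B\in R_r$ let
\[
j_r(B)=\log\bigl(2^{kn}\PP(X_B\mid W_r,X_{R_r\setminus B})\bigr),
\]
so that $j_0(B)=0$. Let $F_r$ consist of those $B\in R_r\setminus(F_1\cup\dots\cup F_{r-1})$ with $j_r(B)>r\lambda$. Write $f_r=\E|F_r|$.

Put $C_B=(W_{r-1},R_r,X_{R_r\setminus B})$. Since the subsampling uses fresh coins,
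\begin{multline*}
j_r(B)-j_{r-1}(B)=\iota(X_B;F_{r-1}|C_B)\\-\iota(X_B;X_{R_{r-1}\setminus R_r}|C_B).
\end{multline*}
For $B\in F_r$ this difference exceeds $\lambda$. Applying \eqref{eq:tail} conditionally on $R_r$ yields
\begin{equation}\label{eq:fr}
f_r\le\frac{\E\sum_{B\in R_r}\iota(X_B;F_{r-1}|C_B)}{\lambda/2-1}+de^{-\lambda/2}.
\end{equation}

Consider $\varphi(\alpha_r)=I(F_{r-1};X_{R_r}\mid W_{r-1},R_r)$, a polynomial in $\alpha_r$. For any set function $\phi$ and a random subset $R$ with inclusion probability $\alpha$,
\[
\alpha\tfrac{d}{d\alpha}\E\phi(R)=\E\sum_{B\in R}\bigl(\phi(R)-\phi(R\setminus B)\bigr).
\]
Together with the chain rule, this shows that the numerator in \eqref{eq:fr} is $\alpha_r\varphi'(\alpha_r)$. For $r=1$ we have $0\le\varphi\le c$. For $r\ge2$, subadditivity of entropy over the membership indicators gives
\[
0\le\varphi\le H(F_{r-1})\le(f_{r-1}+1)\log(ed).
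\]
By the mean value theorem, we can choose $\alpha_r$ so that $\varphi'(\alpha_r)$ is at most $2J/\eta$ times the respective bound.

Now $\lambda=N^{1/(4\kappa)}/J$, while $1/\eta$ is polylogarithmic. With $\gamma=N^{-1/(5\kappa)}$ and $N$ large, we obtain
\[
f_1\le\gamma c,\qquad f_r\le\gamma(f_{r-1}+1).
\]
Hence $f_r\le\gamma^rc+2\gamma$, and $f_J\le c/N+2\gamma=o(1)$.

Take $M^*=W_J$, $R=R_J$ and $F=F_1\cup\dots\cup F_{J-1}$. The violators in (b) are exactly the elements of $F_J$, and $\E|F|\le c$. Finally, $R$ is independent of $Y$ and also of $X$, so
\[
I(Y;M^*)\le I(X;M^*)\le c+\sum_{r=1}^{J-1}H(F_r)\le2c.\qedhere
\]
\end{proof}

The second lemma shows that a block with nearly full entropy hides the sum of its masks.

\begin{lemma}[One Block]\label{lem:block}
Let $(Y^0_t,Y^1_t)_{t\le k}$, with $Y^\sigma_t\in\F_2^V$, have a sub-probability density $f\le e^{3\Delta}$. Independently draw uniform $v_t\in V$, Bernoulli$(\eta)$ bits $e_t(v)$, and uniform bits $h_t$ subject to $\sum_th_t=\beta$. Let $\nu_\beta$ be the resulting measure of
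\[
\Bigl(v_t,\ \bigl(Y^0_t(v)+Y^1_t(v+v_t)+h_t+e_t(v)\bigr)_{v\in V}\Bigr)_{t\le k}.
\]
Then $\frac12\|\nu_0-\nu_1\|_1=O(N^{-2})$.
\end{lemma}

\begin{proof}
First consider one row. Let $\mathsf A_h$ map the density of $(Y^0,Y^1)$ to the density of the output with mask $h$. It is positive, preserves integrals and fixes constants. Thus $\mathsf A=(\mathsf A_0-\mathsf A_1)/2$ is a contraction in $L_1$ and in $L_\infty$.

Let $Y$ have a probability density $\phi\le e^{4\Delta}$. Keep each of its $2n$ coordinates in a set $R$ independently with probability $\alpha=\sqrt{1-2\eta}\le1-\eta$. The noise can be realized by reporting the parity of a matched pair if both coordinates lie in $R$, and a uniform bit otherwise. For a coordinate $i$ of $Y^0$ and a coordinate $j$ of $Y^1$, put
\[
\beta_{ij}=\E\bigl[(-1)^{Y_i+Y_j}\mid R,\,Y_{R\setminus\{i,j\}}\bigr].
\]
A bit with bias $\beta_{ij}$ has relative entropy at most $\beta_{ij}^2$ from uniform. Use convexity in $R$ and the chain rule over the surviving pairs, and condition each parity on all other coordinates in $R$. Each $(i,j)$ is matched by exactly one shift. So the relative entropy of $\mathsf A_h\phi$ from uniform is at most
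\[
\frac1n\E\sum_{i,j\in R}\beta_{ij}^2=\frac{\alpha^2}{n(1-\alpha)^2}\E\sum_{i,j\notin R}\beta_{ij}^2 .
\]
The equality holds because $\beta_{ij}$ does not depend on whether $i$ and $j$ belong to $R$.

Let $\phi_R$ be the marginal density on $R$. Given $Y_R$, the other bits have density at most $e^L$, where $L=4\Delta+\log^+(1/\phi_R(Y_R))$. Since $\PP(L>4\Delta+\lambda)\le e^{-\lambda}$, we have $\E L^2\le6(4\Delta)^2$. By \eqref{eq:level}, the relative entropy is at most $6e^2(4\Delta)^2/(\eta^2n)$. Pinsker's inequality gives, for large $N$,
\[
\|\mathsf A\phi\|_1\le\frac{40\Delta}{\eta\sqrt n}\le n^{-1/5}.
\]

For arbitrary $\phi\ge0$, either this bound applies to $\phi/\|\phi\|_1$, or $\|\phi\|_1\le e^{-4\Delta}\|\phi\|_\infty$. Splitting a signed $\phi$ into its positive and negative parts gives
\[
\|\mathsf A\phi\|_1\le n^{-1/5}\|\phi\|_1+2e^{-4\Delta}\|\phi\|_\infty .
\]
Apply this to the $k$ rows in turn, with the other variables fixed. The $L_\infty$ norm stays at most $e^{3\Delta}$, so
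\[
\|\mathsf A^{\otimes k}f\|_1\le n^{-k/5}+4e^{-\Delta}=O(N^{-2}).
\]
The lemma follows from $\nu_0-\nu_1=2\mathsf A^{\otimes k}f$.
\end{proof}

\begin{proof}[\textbf{Theorem \ref{th:info}: Proof}]
Take $M^*,Y$ from Lemma~\ref{lem:heavy}. They are independent of $(b,a,z,e)$. Put
\[
\xi_t(s)=Y^0_t(s)+Y^1_t(s+P_ta).
\]
Given $a$, each block of $\xi$ uses two half-blocks, and different blocks use disjoint pairs. So $\xi+z+e$ is $w^\circ$ with each block randomized independently with probability $1-\alpha^2\le\eta$. Further randomization produces $w$. It suffices to show that $(M^*,a,\xi+z+e)$ hides $b$.

By Lemma~\ref{lem:heavy}(a), with probability $1-o(1)$,
\begin{equation}\label{eq:small}
(9kD)^D|F|<T .
\end{equation}
This event is determined by $M^*$. We define the objects below on this event and make no changes off it.

\smallskip
\emph{Step 1: Closures.}
For $C\subseteq[q]\times G$, let $\cl(C)$ be the smallest set $U$ of sites such that every site outside $U$ has fewer than $q/(2D)$ neighbors in $C\cup\Nb(U)$. It is obtained from the empty set by repeatedly adding a violating site, and it is monotone in $C$. After $m$ additions,
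\[
|\Nb(U)|\le|C|+\Bigl(1-\frac1{2D}\Bigr)qm .
\]
If $m\le T$, then \eqref{eq:exp} gives $m\le4D|C|/q$. Hence
\begin{equation}\label{eq:cl}
|\cl(C)|\le4D|C|/q\quad\text{if }4D|C|/q<T .
\end{equation}

\smallskip
\emph{Step 2: Grades.}
Fix a side $\sigma$, which we suppress. Working upward from height $1$, define for $j\ge1$
\[
C_t(j)=\{(i,g):g\in S_{(t,i)}(j)\},\qquad U_t(j)=\cl(C_t(j)).
\]
Both sets are empty at height $1$. Let $m_\tau(g,j)$ count the sites of block $(\tau,g)$ that lie in the sets $U_t(j)$, $t\in\tau$. Put
\begin{align*}
S_\tau(1)&=\{g:m_\tau(g,1)\ge1\text{ or }(\sigma,\tau,g)\in F\},\\
S_\tau(j)&=\{g:m_\tau(g,j)\ge1\text{ or }m_\tau(g,j-1)>\Delta\}
\end{align*}
for $j\ge2$. These sets decrease with $j$ and depend only on $M^*$. At height $\ell$,
\begin{equation}\label{eq:size}
|S_\tau(j)|\le(9kD)^\ell|F|\Delta^{1-j}.
\end{equation}
Indeed, the bound at height $\ell-1$, together with \eqref{eq:small} and \eqref{eq:cl}, gives
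\[
\sum_gm_\tau(g,j)\le4kD(9kD)^{\ell-1}|F|\Delta^{1-j},
\]
and \eqref{eq:size} follows by counting.

The \emph{grade} $\gr^\sigma(\tau,g)$ of a half-block is the largest $j$ with $g\in S_\tau(j)$. The grade $\gr^\sigma(t,s)$ of a site is the largest $j$ with $s\in U_t(j)$. A grade is $0$ if no such $j$ exists. The grade of a site never exceeds that of its half-block.

At height $\ell$, call a block $(\tau,g)$ or a site $(t,s)$ \emph{exposed} if, respectively,
\begin{align*}
\gr^0(\tau,g)+\gr^1(\tau,g+Q_\tau a)&\ge\ell,\\
\gr^0(t,s)+\gr^1(t,s+P_ta)&\ge\ell-1 .
\end{align*}
Otherwise call it \emph{hidden}. Since $\Delta^{4\kappa}=N>T$, \eqref{eq:small} and \eqref{eq:size} bound all grades by $4\kappa$. As $D=8\kappa+1$, \emph{every root block is hidden}.

\smallskip
\emph{Step 3: Hybrids.}
Identify sets of sites with their indicator words. Let $Z$ be the linear space of codewords with $b=0$. Let $z^0=0$, and let $z^1$ be the indicator of one root table. Given $b$, the word $z$ is uniform on $z^b+Z$.

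For a space $E$ of words determined by $(M^*,a)$, let $\mathcal P_b(E)$ be the law of
\[
(M^*,\ a,\ \xi+e+z^b+\text{a uniform element of }E).
\]
Start from $E=Z$. For $\ell=1,\dots,D$, first adjoin the unit vectors at the hidden sites of height $\ell$, one table at a time. Then adjoin the rows of the hidden blocks of height $\ell$, one block at a time. On the event \eqref{eq:small}, the final space contains $z^1$, so the final laws for $b=0$ and $b=1$ agree there.

It remains to show that all these changes cost $o(1)$ in total. When adjoining a space $E'$, we may replace the current space $E$ by any $E_0\subseteq E$ determined by $(M^*,a)$. This is valid because adding a uniform element of $E$ maps $\mathcal P_b(E_0)$ to $\mathcal P_b(E)$ and $\mathcal P_b(E_0+E')$ to $\mathcal P_b(E+E')$.

\smallskip
\emph{Step 4: Adjoining hidden sites.}
There are none at height $1$. Let $t$ have height $\ell\ge2$, and let $E'$ be spanned by its hidden sites. Put $\bar C^\sigma(j)=C^\sigma_t(j)\cup\Nb(U^\sigma_t(j))$ for $j\ge1$, and $\bar C^\sigma(0)=[q]\times G$. Let $C^*$ consist of all $(i,g)$ such that, for some $0\le j\le\ell-1$,
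\[
(i,g)\in\bar C^0(j)\quad\text{and}\quad(i,g+L_iP_ta)\in\bar C^1(\ell-1-j).
\]
This set has three properties.
\begin{enumerate}[label=(\roman*)]
\item It contains $(i,g)$ whenever the child block $((t,i),g)$ is exposed.
\item It contains all neighbors of each exposed site of $t$.
\item Each hidden site $s$ has fewer than $q/2$ neighbors in it.
\end{enumerate}
The first two follow from the definitions and linearity of $L_i$. For the third, fix $j$. Either $\gr^0(t,s)<j$ or $\gr^1(t,s+P_ta)<\ell-1-j$. By the closure property on that side, this $j$ accounts for fewer than $q/(2D)$ neighbors. There are at most $D$ values of $j$.

Let $E_0$ be spanned by the fibers $L_i^{-1}(g)$ in table $t$, for $(i,g)\notin C^*$. A single nonzero mask in the child block $((t,i),g)$ gives a codeword equal to this fiber plus one row of that block. By (i), the row has already been adjoined. Thus $E_0\subseteq E$.

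Consider a word $\chi$ orthogonal to $E_0$ but not to $E'$. We claim that $|\chi|>T$. Let $U\ne\emptyset$ be the set of hidden sites of $t$ in its support, and suppose $|U|\le T$. By \eqref{eq:exp}, at least $2|\Nb(U)|-q|U|\ge q|U|/2$ vertices have exactly one neighbor in $U$. By (iii), one of them lies outside $C^*$. By (ii), its fiber contains no exposed site. The fiber therefore meets the support of $\chi$ exactly once, contradicting $\chi\perp E_0$.

Discard the event $\iota(Y;M^*)>\eta T$. By \eqref{eq:tail}, it has probability at most $2c/(\eta T-1)$. The word pair $Y$ is uniform, and $Y\mapsto\xi$ is a linear surjection. So, given $(M^*,a)$, the remaining density $f$ of $\xi$ is at most $e^{\eta T}$, and $\|f\|_2^2\le e^{\eta T}$.

The two hybrids differ only in the Fourier coefficients at the words $\chi$ just considered. The noise multiplies these by $(1-2\eta)^{|\chi|}\le e^{-2\eta T}$. By Parseval's identity, the cost of this step is at most
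\[
e^{-3\eta T/2}+\frac{2c}{\eta T-1}=d^{-\Omega(1)} .
\]
The sum over the $K$ tables is $o(1)$.

\smallskip
\emph{Step 5: Adjoining a hidden block.}
Let $(\tau,g)$ have height $\ell$. Its half-blocks are $B_0=(0,\tau,g)$ and $B_1=(1,\tau,g+Q_\tau a)$. Let $\mathcal C$ consist of $M^*$, all coordinates of $a$ except $(v_t)_{t\in\tau}$, and all bits of $Y$ outside $B_0\cup B_1$. Condition on $\mathcal C$.

This fixes $B_0$, $B_1$ and their grades $j_0,j_1$. The shifts $(v_t)_{t\in\tau}$ remain uniform and independent of $Y$. If the block is exposed, nothing changes. So assume $j_0+j_1\le\ell-1$.

Let $E_0$ be spanned by the hidden sites of this block and by the sums of two of its rows. Such sums lie in $Z$, so $E_0\subseteq E$. We must bound the effect of adding one row. Outside the block, the observed word depends only on $\mathcal C$, the shifts and independent noise, so it can be ignored.

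Let $I_\sigma\subseteq B_\sigma$ consist of the coordinates whose sites have grade $j_\sigma$. These sets are fixed by $\mathcal C$. An exposed site must have grades exactly $j_0$ and $j_1$ on the two sides. Thus, whatever the shifts are, bits outside $I_0\cup I_1$ affect only hidden sites, which $E_0$ randomizes. We may replace those bits by fresh uniform bits.

If $j_\sigma\ge1$, then $|I_\sigma|\le\Delta$, since otherwise the half-block would have a higher grade. If $j_\sigma=0$, then $I_\sigma=B_\sigma$ and $B_\sigma\notin F$. In that case, discard the event that $B_\sigma$ violates \eqref{eq:light}. If both grades vanish, also discard the event
\[
\PP(Y_{B_1}|\mathcal C)>e^\Delta\,\PP(Y_{B_1}|\mathcal C,Y_{B_0}),
\]
which has probability at most $e^{-\Delta}$ by \eqref{eq:tail}. The remaining density of $(Y_{I_0},Y_{I_1})$ is at most
\begin{itemize}
\item $2^{2\Delta}$ if neither grade is zero;
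\item $e^\Delta2^\Delta$ if exactly one is zero, by averaging \eqref{eq:light} over the other half-block;
\item $e^\Delta\cdot e^{2\Delta}$ if both are zero, by writing the joint probability as $\PP(Y_{B_0}|\mathcal C,Y_{B_1})\,\PP(Y_{B_1}|\mathcal C)$.
\end{itemize}
Lemma~\ref{lem:block} applies in every case. Randomizing the hidden sites is a further processing of its output. The cost is therefore $O(N^{-2})$ plus the discarded probability.

There are at most $KN$ blocks, and for each $a$ every half-block belongs to exactly one of them. By Lemma~\ref{lem:heavy}(b), the total cost is $O(K/N)+KNe^{-\Delta}+o(1)=o(1)$.
\end{proof}

\begin{proof}[\textbf{Theorem \ref{th:main}: Proof}]
Part (a) follows from Theorem~\ref{th:quantum}. For (b), suppose that $(\mu_x)$ certifies all tree tasks at a radius $r$ violating \eqref{eq:main}. The task $(0,0)$ has two nonempty classes, so $r<1$. Put
\[
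\Lambda=\frac{100}\delta,\qquad\gamma=\frac{8\log\Lambda}{c-1}=O\bigl(d^{2/\kappa-1}\log(1/\delta)\bigr).
\]
Since $2/\kappa<\varepsilon$, we have $\gamma\le r^{\bar p}d^{-\Omega(1)}<1$. All estimates below are uniform in $p$, $\delta$ and the encoding.

\smallskip
\emph{Step 1: An input and a perturbation.}
For $p\le2$, let $2x$ and $2x'$ be $(1-\gamma)$-correlated uniform binary strings. By Markov's inequality, $\|x-x'\|_p^p\le50\gamma$ with probability at least $0.99$.

For $p>2$, take $(1-\gamma)$-correlated standard Gaussian vectors $Z,Z'$. Set $x_i=\lfloor2d\,\Phi(Z_i)\rfloor/(2d)$, and define $x'$ likewise. With probability at least $1-2/d$, we have $\|x-x'\|_\infty\le2\sqrt{\gamma\log d}+1/d$.

In both cases, $x$ and $x'$ are uniform on the same finite grid and satisfy \eqref{eq:sse}. For large $d$,
\begin{equation}\label{eq:near}
\PP(\|x-x'\|_p\le r)\ge0.99 .
\end{equation}
Moreover, $x=\theta+X/2$, where $\theta\in[0,1/2)^d$ and $X$ is a uniform binary string independent of $\theta$.

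\smallskip
\emph{Step 2: A task.}
Generate $(b,a,w)$ from $X$ as in \eqref{eq:w}, and put
\[
\omega_t(s)=\theta^0_t(s)-\theta^1_t(s+P_ta)+w_t(s)/2 .
\]
Without noise and block replacement, \eqref{eq:score} and \eqref{eq:share} would give $o_{a,\omega}(x)=(-1)^b$. Each site is altered with probability at most $2\eta$. Hence $\E[1-(-1)^bo_{a,\omega}(x)]\le4K\eta$, and
\begin{equation}\label{eq:class}
\PP(x\in A_b)\ge1-8K\eta\ge0.99 .
\end{equation}
Let $\Pi_0,\Pi_1$ be the certifying tests for the task $(a,\omega)$.

\smallskip
\emph{Step 3: Outputs with little information.}
Let $\nu=\E\mu_x$, and let $f(x,\zeta)$ be the density of $\mu_x$ with respect to $\nu$. Call $\zeta$ \emph{low for $x$} if $f(x,\zeta)\le e^{c-1}$. Let $L$ be the probability that $\zeta\sim\mu_x$ is low for the random input $x$.

Let $m=\zeta$ if $\zeta$ is low, and $m=\bot$ otherwise. Given $x$, its density with respect to the equal mixture of $\nu$ and the point mass at $\bot$ is at most $2e^{c-1}$. So $I(x;m)\le c$, and $M=(\theta,m)$ satisfies $I(X;M)\le c$. By data processing, the same holds if $m$ is formed from $x'$ and $\zeta'\sim\mu_{x'}$.

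The task is determined by $(\theta,a,w)$, and $\Pi_0+\Pi_1=1$. Theorem~\ref{th:info} therefore gives
\begin{align}
\E[\Pi_b(\zeta)\,\mathbf 1\{\zeta\text{ low for }x\}]&\le L/2+o(1),\label{eq:low1}\\
\E[\Pi_b(\zeta')\,\mathbf 1\{\zeta'\text{ low for }x'\}]&\le L/2+o(1).\label{eq:low2}
\end{align}
By \eqref{eq:class}, \eqref{eq:low1} and Definition~\ref{def:cert}(i), we have $0.66\le L/2+(1-L)+o(1)$. Thus
\begin{equation}\label{eq:L}
L/2\le0.34+o(1).
\end{equation}

\smallskip
\emph{Step 4: Outputs with much information.}
We claim that
\begin{equation}\label{eq:high}
\PP\bigl(e^{c-1}<f(x',\zeta')\le\Lambda f(x,\zeta')\bigr)\le0.01 .
\end{equation}
For $\nu$-almost every $\zeta$, we have $\E_xf(x,\zeta)=1$. Fix such a $\zeta$. For $j\ge0$, put $t_j=e^{c-1+j}$ and $\Omega_j=\{x:f(x,\zeta)\ge t_j/\Lambda\}$. Markov's inequality and a geometric sum give
\[
\PP(\Omega_j)\le\Lambda/t_0,\qquad\sum_jt_j\PP(\Omega_j)\le2\Lambda .
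\]
If $t_j<f(x',\zeta)\le t_{j+1}$ and $f(x',\zeta)\le\Lambda f(x,\zeta)$, then both $x$ and $x'$ lie in $\Omega_j$. By \eqref{eq:sse},
\begin{align*}
&\E_{x,x'}\bigl[f(x',\zeta)\,\mathbf 1\{t_0<f(x',\zeta)\le\Lambda f(x,\zeta)\}\bigr]\\
&\quad\le e\sum_jt_j\PP(\Omega_j)^{1+\gamma/2}\le2e\Lambda(\Lambda/t_0)^{\gamma/2}\le2e\Lambda^{-5/2}.
\end{align*}
Since $\Lambda\ge400$, integration over $\nu$ proves \eqref{eq:high}.

\smallskip
\emph{Step 5: A test that defeats the certificate.}
For each realization of the task, $b$, $x$ and $x'$, define
\[
\Pi(\zeta)=0.01+0.99\,\Pi_b(\zeta)\,\mathbf 1\{f(x',\zeta)\le\Lambda f(x,\zeta)\}.
\]
The indicator vanishes on a set of $\mu_x$-measure at most $1/\Lambda=\delta/100$. For $x\in A_b$, using $1-\underline y\ge\delta$, we get
\[
y_\Pi(x)\ge0.01+0.99\,\underline y-\delta/100\ge\underline y .
\]
By \eqref{eq:near}, \eqref{eq:class} and Definition~\ref{def:cert}(ii), $y_\Pi(x')>1/2$ with probability at least $0.98$. Hence $\E y_\Pi(x')\ge0.49$. On the other hand, \eqref{eq:low2}, \eqref{eq:L} and \eqref{eq:high} give
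\[
\E y_\Pi(x')\le0.01+0.34+0.01+o(1).
\]
This is a contradiction for large $d$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{west} M.~T. West et al., ``Towards quantum enhanced adversarial robustness in machine learning,'' arXiv:2306.12688, 2023.
\bibitem{saxena} A.~Saxena, T.~Wollschl\"ager, N.~Franco, J.~M. Lorenz, and S.~G\"unnemann, ``Certifiably robust encoding schemes,'' arXiv:2408.01200, 2024.
\bibitem{cohen} J.~Cohen, E.~Rosenfeld, and J.~Z. Kolter, ``Certified adversarial robustness via randomized smoothing,'' \emph{ICML}, 2019.
\bibitem{blum} A.~Blum, T.~Dick, N.~Manoj, and H.~Zhang, ``Random smoothing might be unable to certify $\ell_\infty$ robustness for high-dimensional images,'' arXiv:2002.03517, 2020.
\bibitem{kumar} A.~Kumar, A.~Levine, T.~Goldstein, and S.~Feizi, ``Curse of dimensionality on randomized smoothing for certifiable robustness,'' arXiv:2002.03239, 2020.
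\bibitem{yang} G.~Yang, T.~Duan, J.~E. Hu, H.~Salman, I.~Razenshteyn, and J.~Li, ``Randomized smoothing of all shapes and sizes,'' arXiv:2002.08118, 2020.
\bibitem{schuld} M.~Schuld, R.~Sweke, and J.~J. Meyer, ``Effect of data encoding on the expressive power of variational quantum-machine-learning models,'' \emph{Phys. Rev. A}, vol.~103, 032430, 2021.
\bibitem{weber} M.~Weber, N.~Liu, B.~Li, C.~Zhang, and Z.~Zhao, ``Optimal provable robustness of quantum classification via quantum hypothesis testing,'' arXiv:2009.10064, 2020.
\bibitem{dowling} N.~Dowling et al., ``Adversarial robustness guarantees for quantum classifiers,'' arXiv:2405.10360, 2024.
\bibitem{gili} K.~Gili and Z.~P. Bradshaw, ``Inherent interpretability provides inherent value in quantum machine learning,'' arXiv:2607.13827, 2026.
\bibitem{franco} N.~Franco, M.~Kempkes, J.~Spiegelberg, and J.~M. Lorenz, ``Quadratic advantage with quantum randomized smoothing applied to time-series analysis,'' arXiv:2407.18021, 2024.
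\bibitem{wollschlaeger} T.~Wollschl\"ager, A.~Saxena, N.~Franco, J.~M. Lorenz, and S.~G\"unnemann, ``Discrete randomized smoothing meets quantum computing,'' arXiv:2408.00895, 2024.
\bibitem{sukenik} P.~S\'uken\'ik, A.~Kuvshinov, and S.~G\"unnemann, ``Intriguing properties of input-dependent randomized smoothing,'' arXiv:2110.05365, 2021.
\bibitem{bjk} Z.~Bar-Yossef, T.~S. Jayram, and I.~Kerenidis, ``Exponential separation of quantum and classical one-way communication complexity,'' \emph{STOC}, 2004.
\bibitem{gkkrw} D.~Gavinsky, J.~Kempe, I.~Kerenidis, R.~Raz, and R.~de~Wolf, ``Exponential separations for one-way quantum communication complexity, with applications to cryptography,'' \emph{STOC}, 2007.
\bibitem{anselm} R.~Anselm, M.~Ding, D.~Gilboa, and S.~Grewal, ``Optimal and verifiable quantum advantages in communication complexity,'' arXiv:2610.05585, 2026.
\bibitem{guv} V.~Guruswami, C.~Umans, and S.~Vadhan, ``Unbalanced expanders and randomness extractors from Parvaresh--Vardy codes,'' \emph{J. ACM}, vol.~56, no.~4, 2009.
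\bibitem{cheraghchi} M.~Cheraghchi, ``Capacity achieving codes from randomness condensers,'' arXiv:0901.1866, 2009.
\bibitem{odonnell} R.~O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{ar} M.~Alekhnovich and A.~Razborov, ``Lower bounds for polynomial calculus: Non-binomial case,'' \emph{FOCS}, 2001.
\bibitem{hlv} E.~Haramaty, C.~H. Lee, and E.~Viola, ``Bounded independence plus noise fools products,'' \emph{SIAM J. Comput.}, vol.~47, no.~2, 2018.
\bibitem{glmwz} M.~G\"o\"os, S.~Lovett, R.~Meka, T.~Watson, and D.~Zuckerman, ``Rectangles are nonnegative juntas,'' \emph{SIAM J. Comput.}, vol.~45, no.~5, 2016.
\bibitem{bpsw} P.~Beame, T.~Pitassi, N.~Segerlind, and A.~Wigderson, ``A strong direct product theorem for corruption and the multiparty communication complexity of disjointness,'' \emph{Comput. Complexity}, vol.~15, 2006.
\end{thebibliography}

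\end{document}
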